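# EMPIRICAL BAYES TESTS FOR DEPENDENT DATA WITH OPTIMAL RATES: DISCRETE CASE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the two-action problem with linear loss in a discrete exponential family, when the observations and parameters form a stationary process. For α-mixing coefficients of order $k^{-b}$, Liang (1995) obtained regret rates slower than $n^{-b}$, and the optimal deviation inequality can bring his test only to $n^{-b}$. We construct a test whose excess Bayes risk is at most $O(n^{-b-1/2})$, provided that each observation depends on the earlier ones only through its own parameter. We show that no test has a better rate and that the proviso cannot be dropped. More generally, the minimax order is $n^{-1/2}\psi(n)$ for every mixing rate $\psi$ satisfying a doubling condition. For the regret expression used by Liang, which differs from the excess Bayes risk under dependence, the minimax order is $\psi(n)$, and neither the proviso nor his summability condition is needed. The tests use no knowledge of the prior or of the mixing rate.

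AMS Subject Classification: 62C12, 62C20

Keywords and phrases: empirical Bayes, α-mixing, φ-mixing, minimax lower bound, rate of convergence, stationary process, two-action problem.

## 1. Introduction

Suppose that, given $\Theta=\theta$, the observation $X$ has probability function

$$f(x|\theta)=a(x)\beta(\theta)\theta^x,\qquad x=0,1,\ldots;\quad 0<\theta<Q, \tag{1.1}$$

with all $a(x)>0$, and that $\Theta$ has an unknown prior $G$ with finite mean. For a given $\theta_0\in(0,Q)$, one must decide between $H_0:\theta>\theta_0$ and $H_1:\theta\le\theta_0$. A wrong decision costs $|\theta-\theta_0|$ and a correct one costs nothing. A test is described by its probability $d(x)$ of accepting $H_0$.

Write $f_G$ for the marginal probability function of $X$, and put $\tau_G(x)=E[\Theta|X=x]$. The Bayes test is $d_G(x)=I\{\tau_G(x)>\theta_0\}$, and its risk is denoted by $r(G)$. Let $b^*=\sup\{x:\tau_G(x)<\theta_0\}$, with $\sup\emptyset=-1$. We call $x$ a *tie* if $\tau_G(x)=\theta_0$.

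Now let $\{(X_i,\Theta_i)\}$ be a strictly stationary process, each term distributed as $(X,\Theta)$. An empirical Bayes test $d_n(x)=d_n(x;X_1,\ldots,X_n)$ is applied to $X_{n+1}$ in order to decide about $\Theta_{n+1}$. Its expected loss minus $r(G)$ is

$$\rho(d_n)=E\big[(\Theta_{n+1}-\theta_0)\{d_G(X_{n+1})-d_n(X_{n+1})\}\big]. \tag{1.2}$$

For independent pairs, this is the framework of Robbins (1956). Rates were given by Johns and Van Ryzin (1971), and Liang (1988) obtained an exponential rate. Liang (1995) treated dependent pairs. His formula (2.3) replaces $\Theta_{n+1}$ by $\tau_G(X_{n+1})$, so that the quantity he bounds is

$$\rho^\circ(d_n)=E\big[|\tau_G(X_{n+1})-\theta_0|\,|d_G(X_{n+1})-d_n(X_{n+1})|\big]. \tag{1.3}$$

The two regrets agree for independent pairs. In general they differ, because the past carries information about $\Theta_{n+1}$, and $\rho$ may even be negative. We treat both.

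Under $b^*<\infty$, Liang's test $d_n^*$ has $\rho^\circ=O(e^{-cn})$ for $m$-dependent data. For mixing data he also assumes

$$\sum_x\tau_G(x)f_G(x)^{1/t}<\infty\quad\text{for some }t>1. \tag{1.4}$$

His rates are then $\exp(-cn/\ell(n))$, with $\ell(n)\to\infty$, under φ-mixing, and $\exp(-c\sqrt n)$ under geometric α-mixing. When $\alpha(k)=O(k^{-b})$, the rate is $n^{-b'(1-1/t)}$ for each $b'<b$.

Liang bounds the probability that the estimated critical point is wrong. For bounded priors, his rates can therefore be sharpened by inserting the deviation inequalities of Bryc and Smolenski (1993), Merlevède, Peligrad and Rio (2009) and Rio (2017, Chapter 6). This leads to $e^{-cn}$, $e^{-cn/\log n}$ and $n^{-b}$, respectively.

A different approach comes from sequential compound decisions (Samuel (1963), Johns (1967)). Under stationarity, a cumulative regret of order $\sqrt n$ becomes a one-step regret of order $n^{-1/2}$ when the rule is averaged over window lengths. This is a form of online-to-batch conversion; see Cesa-Bianchi, Conconi and Gentile (2004) and, for stationary data, Han, Jana and Wu (2023). Recent work on dependent normal means (Han and Zhang (2026)) also uses the marginal Bayes rule as its benchmark, but concerns estimation with correlated errors.

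The main result of this paper is that one test attains the *product* of the two bounds: its regret $\rho$ is at most of order $n^{-1/2}$ times a large deviation probability, up to a remainder $e^{-\sqrt n}$. We use the following sampling condition.

**(S)** For each $t$, the conditional law of $X_t$ given $\Theta_t,X_1,\ldots,X_{t-1}$ is $f(\cdot|\Theta_t)$.

This condition allows arbitrary dependence among the parameters, including feedback from past observations. Under polynomial mixing the resulting rate is $n^{-b-1/2}$. We prove that this rate is optimal. We also prove that $d_n^*$ does no better than $n^{-b}$, so the gain cannot be obtained by a sharper analysis of that test.

We close the section with the mixing notation. Let $A$ range over the events determined by the pairs up to time $t$, and $B$ over those determined by the pairs from time $t+k$ on. Then $\alpha(k)$ and $\varphi(k)$ are the least numbers such that, for all $t,A,B$,

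$$|P(A\cap B)-P(A)P(B)|\le\alpha(k),\qquad |P(A\cap B)-P(A)P(B)|\le\varphi(k)P(A).$$

The process is α-mixing or φ-mixing when the corresponding coefficient tends to zero. An $m$-dependent process is φ-mixing.

A *doubling rate* is a positive nonincreasing sequence $\psi(k)\to0$ with $\psi(k)\le2^\nu\psi(2k)$ for some $\nu\ge1$ and all $k$. Every rate $a_0k^{-b}$ with $a_0,b>0$ is of this kind. Iteration gives

$$\psi(k)\le(2\ell/k)^\nu\psi(\ell),\qquad k\le\ell. \tag{1.5}$$

## 2. Construction of Empirical Bayes Test

Put $p_x=f(x|\theta_0)$. We use the following rescaling of the usual unbiased statistic for this problem:

$$W_j(x)=\frac{I\{X_j=x+1\}}{p_{x+1}}-\frac{I\{X_j=x\}}{p_x}.$$

Its mean under $f(\cdot|\theta)$ is

$$m_x(\theta)=\frac{(\theta-\theta_0)f(x|\theta)}{\theta_0p_x}=\frac{\beta(\theta)}{\beta(\theta_0)}\Big(\frac{\theta}{\theta_0}\Big)^x\Big(\frac\theta{\theta_0}-1\Big). \tag{2.1}$$

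This is strictly increasing in $x$ for each $\theta\ne\theta_0$. The number $M(x)=EW_1(x)$ has the sign of $\tau_G(x)-\theta_0$.

For a sequence $Z_1,\ldots,Z_n$, let $\bar Z_k$ denote the average of its *last* $k$ terms. Similarly, let $\hat f_k(x)$ be the relative frequency of $x$ among the last $k$ of $X_1,\ldots,X_n$. In this notation Liang's test is

$$d_n^*(x)=I\{\bar W_n(y)>0\text{ for some }y\le x\}.$$

We replace the sign of one average by a smoothed vote among all backward sums. Write $\langle s\rangle=\min(1,\max(0,s))$ and

$$\sigma(s)=\Big\langle\frac12+\frac{s}{2\sqrt n}\Big\rangle,\qquad h(r)=\Big\langle\frac32-2r\Big\rangle.$$

For $Z=(Z_1,\ldots,Z_n)$ and $B>0$, define

$$R(Z;B)=\frac1n\sum_{k=1}^n\sigma\Big(k\Big[\frac{\bar Z_k}{2B}+\frac B{\sqrt n}\Big]\Big),\qquad T(Z;B)=1-h(R(Z;B))^2. \tag{2.2}$$

Thus $T=0$ if $R\le1/4$, and $T=1$ if $R\ge3/4$. The drift $B/\sqrt n$ reduces the regret against one action at the expense of the other. Trade-offs of this kind appear in Even-Dar, Kearns, Mansour and Wortman (2008) and Kapralov and Panigrahy (2011). Here the trade-off makes the regrets summable over $x$.

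Let $B_x=4/\min(p_0,\ldots,p_{x+1})$. Then $B_x$ is nondecreasing, $B_x\ge8$, and $|W_j(x)|\le B_x/4$. Call $x$ *active* if $B_x\le n^{1/5}$. Let $R_n(x)$ and $T_n(x)$ be the quantities (2.2) for $Z_j=W_j(x)$ and $B=B_x$. Finally, put

$$\mathcal K_n=\{k\in\mathbb N:n/8\le k\le n\},\qquad c_y=(y+1/p_0)p_y,$$

$$A_y=\{\hat f_k(y)>c_y\text{ for all }k\in\mathcal K_n\}.$$

The proposed test is

$$\hat d_n(x)=\begin{cases}1&\text{if }x\text{ is not active, or }A_y\text{ occurs for some }y\le x,\\ T_n(x)&\text{otherwise.}\end{cases} \tag{2.3}$$

The numerical constants are chosen for ease of proof and are not tuned for small samples.

## 3. Asymptotic Optimality

For an interval $I$ of indices, let $\hat f_I(x)$ be the relative frequency of $x$ in $(X_j)_{j\in I}$. Let $D_n(z,\eta)$ be the event that

$$|\hat f_I(x)-f_G(x)|>\eta\ \text{ for some }x\le z\text{ and some interval }I\subset\{1,\ldots,2n\}\text{ with }|I|\ge n/8.$$

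**Theorem 3.1** Assume that

(a) $\{(X_i,\Theta_i)\}$ is strictly stationary;

(b) $\int\theta\,dG(\theta)<\infty$; and

(c) $b^*<\infty$.

Then there are $z$, $\eta\in(0,1)$, $C$ and $n_0$, depending only on $G$, $\theta_0$ and the family (1.1), such that the following hold for $n\ge n_0$ with $\pi_n=P(D_n(z,\eta))$.

(1) $\rho^\circ(\hat d_n)\le C\pi_n$.

(2) Under (S), $\rho(\hat d_n)\le Cn^{-1/2}$.

(3) Under (S), if there is no tie, then

$$\rho(\hat d_n)\le C\min\{n^{-1/2}\pi_n+e^{-\sqrt n},\ n^{1/5}\pi_n\}.$$

**Theorem 3.2** Assume (a)–(c). For the last column below, assume also that (S) holds and that there is no tie. Then $\hat d_n$ satisfies the following upper bounds, with $c>0$.

| Case | Dependence | $\rho^\circ(\hat d_n)$ | $\rho(\hat d_n)$ |
|---|---|---|---|
| (1) | ergodic | $o(1)$ | $o(n^{-1/2})$ |
| (2) | $\alpha(k)\le\psi(k)$, a doubling rate | $O(\psi(n))$ | $O(n^{-1/2}\psi(n))$ |
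| (3) | $\alpha(k)\le a_0k^{-b}$, $b>0$ | $O(n^{-b})$ | $O(n^{-b-1/2})$ |
| (4) | $\alpha(k)\le a_0\lambda^k$, $0<\lambda<1$ | $O(e^{-cn/\log n})$ | $O(e^{-cn/\log n})$ |
| (5) | φ-mixing | $O(e^{-cn})$ | $O(e^{-cn})$ |

In cases (2)–(4), the bounds are uniform over all processes with the given prior and mixing bound.

The exclusion of ties can be removed in the three cases that correspond to Liang's explicit rates.

**Theorem 3.3** There is a single sequence of tests $\tilde d_n$ such that, under (a)–(c) and (S), the bounds for $\rho$ in cases (3)–(5) hold whether or not there is a tie. The constants may now depend on the process.

**Theorem 3.4** For every family (1.1) and every $\theta_0\in(0,Q)$, there are two priors $G_+$ and $G_-$ that satisfy (b) and (c), have no tie, and have the following properties. Let $\psi$ be a doubling rate. Let $\mathcal P(\psi)$ be the class of stationary processes with prior $G_+$ or $G_-$ that satisfy (S) and $\alpha(k)\le\psi(k)$ for all $k$.

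(1) For some $c>0$, every $n$ and every test $d_n$,

$$\sup_{\mathcal P(\psi)}\rho(d_n)\ge c\,n^{-1/2}\psi(n),\qquad\sup_{\mathcal P(\psi)}\rho^\circ(d_n)\ge c\,\psi(n).$$

If $\psi(k)=a_0k^{-b}$, the suprema may be restricted to two processes that do not depend on $n$.

(2) If (S) is omitted from the definition of the class, then $\sup\rho(d_n)\ge c\,\psi(n)$ for every test.

(3) Given positive $\epsilon_n\to0$, there are two α-mixing processes satisfying (S), with priors $G_\pm$, such that every sequence of tests has $\limsup_n\sqrt n\,\rho(d_n)/\epsilon_n=\infty$ under at least one of them.

(4) Liang's test satisfies $\sup_{\mathcal P(\psi)}\rho(d_n^*)\ge c\,\psi(n)$ for all large $n$.

**Remark.** Theorem 3.4 shows that the orders in cases (2) and (3) of Theorem 3.2 are exact, and that $o(n^{-1/2})$ in case (1) cannot be improved. The exponents in cases (4) and (5) come from known deviation inequalities, and we claim no lower bound for them. What is added in those cases is the removal of (1.4) and the treatment of $\rho$.

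**Remark.** The bounds for $\rho$ are also attained by monotone tests. Following van Houwelingen (1976), for each past replace the test by the randomized threshold test with the same acceptance probability at $\theta_0$. By the Neyman–Pearson lemma, the risk does not increase at any $\theta$. Under (S), therefore, $\rho$ does not increase.

**Example 1** *(The negative binomial distribution)* Let $f(x|\theta)=\binom{r+x-1}{x}\theta^x(1-\theta)^r$, and let $G$ be a beta prior with parameters $s_1,s_2$. Then $\tau_G(x)=(x+s_1)/(x+s_1+s_2+r)$. Conditions (b) and (c) hold, and a tie occurs for only countably many $\theta_0$. Suppose that the parameters are stationary with $\alpha(k)=O(k^{-b})$, and that the counts are drawn independently given the parameters. For all other $\theta_0$, the regret $\rho(\hat d_n)$ is at most $O(n^{-b-1/2})$. The test $\tilde d_n$ has this rate for every $\theta_0$.

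**Example 2** *(The Poisson distribution)* Let $X_t$ be conditionally Poisson with an intensity $\Theta_t$ determined by the past, as in a stationary ergodic count autoregression. Then (S) holds. If $E\Theta<\infty$, $P(\Theta>\theta_0)>0$ and there is no tie, then $\rho(\hat d_n)$ is at most $o(n^{-1/2})$. No mixing condition has to be checked.

## 4. Proof

The first lemma is the source of the product bound. It compares the gain at one step with the increment of a stationary potential. The error is of order $n^{-1/2}$, and it vanishes whenever the backward sums clearly favor the action under comparison.

**Lemma 4.1** Let $\{Y_j\}$ be strictly stationary with $|Y_j|\le1$, let $n\ge4$, and put $R=n^{-1}\sum_{k=1}^n\sigma(k\bar Y_k)$. Let $q:\mathbb R\to[0,1]$ be nonincreasing and Lipschitz, with $q(1)=0$. Write $\Lambda(r)$ for its Lipschitz constant on $[r,\infty)$. Then

$$E[Y_{n+1}q(R)]\le2n^{-1/2}E\Lambda(R-n^{-1/2}).$$

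Proof: Put $S_0=0$, $S_j=Y_1+\cdots+Y_j$, and

$$F(s)=\frac1n\sum_{j=0}^{n-1}\sigma(s-S_j),\qquad\tilde F(s)=\frac1n\sum_{j=1}^{n}\sigma(s-S_j),$$

$$U=\int_{S_n}^\infty q(F(s))\,ds,\qquad\tilde U=\int_{S_{n+1}}^\infty q(\tilde F(s))\,ds.$$

Since $q(1)=0$, we have $0\le U\le n+\sqrt n$. A translation of $s$ shows that $\tilde U$ is the same function of $(Y_2,\ldots,Y_{n+1})$ as $U$ is of $(Y_1,\ldots,Y_n)$. Hence $EU=E\tilde U$. With an oriented integral on the left,

$$\int_{S_n}^{S_{n+1}}q(\tilde F)\,ds=U-\tilde U+\int_{S_n}^\infty[q(\tilde F)-q(F)]\,ds. \tag{4.1}$$

Write $L=\Lambda(R-n^{-1/2})$. We have $F(S_n)=R$ and

$$\tilde F(s)-F(s)=n^{-1}[\sigma(s-S_n)-\sigma(s)].$$

This difference is at most $1/n$ in absolute value. It is nonnegative for $s\ge S_n+\sqrt n$, so the last integrand in (4.1) is nonpositive there. For $S_n\le s\le S_n+\sqrt n$, both $F(s)$ and $\tilde F(s)$ are at least $R-1/n$, so that integrand is at most $L/n$. The last integral is therefore at most $Ln^{-1/2}$.

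For $s$ between $S_n$ and $S_{n+1}$, we have $|\tilde F(s)-R|\le1/n+1/(2\sqrt n)\le n^{-1/2}$. The left side of (4.1) is thus at least $Y_{n+1}q(R)-Ln^{-1/2}$. Taking expectations completes the proof. □

**Lemma 4.2** Let $\{Z_j\}$ be strictly stationary with $|Z_j|\le B$, where $8\le B\le\sqrt n/2$. Let $R$ and $T$ be given by (2.2).

(a) If $\bar Z_k\ge0$ for all $k\in\mathcal K_n$, then $R\ge7/8$. If $\bar Z_k\le-4B^2/\sqrt n$ for all $k\in\mathcal K_n$, then $R\le1/8$.

(b) $E[Z_{n+1}(1-T)]\le48\,n^{-1/2}P(R<7/8)$.

(c) $-E[Z_{n+1}T]\le4B^2n^{-1/2}P(R>1/8)$.

Proof: Put $Y_j=Z_j/(2B)+B/\sqrt n$, so that $|Y_j|\le1$. Note that $n\ge256$. In the two cases of (a), we have $k\bar Y_k\ge\sqrt n$ and $k\bar Y_k\le-\sqrt n$, respectively, for all $k\in\mathcal K_n$. Since $|\mathcal K_n|\ge7n/8$, (a) follows.

For (b), apply Lemma 4.1 with $q=h^2$. Here $\Lambda=4h$, and

$$\Lambda(R-n^{-1/2})\le(4h(R)+8n^{-1/2})I\{R<7/8\}.$$

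Subtracting the drift term gives

$$\frac{E[Z_{n+1}h(R)^2]}{2B}\le n^{-1/2}E\big[(8h(R)-Bh(R)^2+16n^{-1/2})I\{R<7/8\}\big].$$

Now use $8h-Bh^2\le16/B$ and $16n^{-1/2}\le8/B$.

For (c), note that replacing $Y$ by $-Y$ changes $R$ into $1-R$. The function $q(r)=1-h(1-r)^2$ is nonincreasing, has Lipschitz constant 4, and vanishes for $r\ge3/4$. Lemma 4.1 gives $-E[Y_{n+1}T]\le8n^{-1/2}P(R>1/8)$. Also $ET\le P(R>1/8)$. Hence

$$-E[Z_{n+1}T]\le2B(8+B)n^{-1/2}P(R>1/8),$$

and $8+B\le2B$. □

**Proof of Theorem 3.1** *(General stationary case)*

If $G$ is concentrated at $\theta_0$, both regrets vanish. Exclude this case. By (2.1), $M$ is then strictly increasing, so there is at most one tie. By (c), $M(x)>0$ for large $x$. Thus $G$ puts mass above $\theta_0$, and $f_G(x)/p_x$ grows at least geometrically. Choose $z_0$ such that

$$M(z_0)>0,\qquad f_G(x)>c_x\quad\text{for all }x\ge z_0. \tag{4.2}$$

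Take $z=z_0+1$. Choose $\eta$ so small that, outside $D_n=D_n(z,\eta)$, every interval $I$ in the definition of $D_n$ satisfies

$$\hat f_I(z_0)>c_{z_0},\qquad\Big|\frac1{|I|}\sum_{j\in I}W_j(x)-M(x)\Big|\le\frac{|M(x)|}2\quad\text{for all }x\le z_0\text{ with }M(x)\ne0. \tag{4.3}$$

Choose $n_0$ so that, for $n\ge n_0$, every $x\le z_0$ is active, and $4B_x^2/\sqrt n\le|M(x)|/2$ whenever $M(x)<0$.

By telescoping, $\sum_{v<y}\bar W_k(v)=\hat f_k(y)/p_y-\hat f_k(0)/p_0$. On $A_y$ this exceeds $y$ for every $k\in\mathcal K_n$. So $A_0$ is empty, and

$$A_y\ \text{ implies }\ \max_{v<y}\bar W_k(v)>1\ \text{ for every }k\in\mathcal K_n. \tag{4.4}$$

By (4.3), (4.4) and Lemma 4.2(a), the following hold outside $D_n$.

(i) If $M(x)<0$, then $R_n(x)\le1/8$, and no $A_y$ with $y\le x+1$ occurs.

(ii) If $M(x)>0$ and $x\le z_0$, then $R_n(x)\ge7/8$.

(iii) $A_{z_0}$ occurs.

Consequently,

$$\text{outside }D_n,\quad\hat d_n(x)=d_G(x)\text{ at every }x\text{ that is not a tie}. \tag{4.5}$$

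*Part (1).* By (4.5), the values $x\le z_0$ contribute at most $\pi_n\max_{x\le z_0}|\tau_G(x)-\theta_0|$ to (1.3). Values that are not active contribute nothing.

Fix an active $x>z_0$ and put $m=\lceil n/8\rceil$. For $0\le i<m$, let $I_i$ be the indicator of the event that $X_{n+i+1}=x$ and that both $A_x$ and $A_{z_0}$ fail when computed from $X_{i+1},\ldots,X_{n+i}$. By (4.3), all the $I_i$ vanish outside $D_n$.

Suppose that $i$ is the largest index with $I_i=1$. The failure of $A_x$ means that at most $nc_x$ of $X_{n+i-m+1},\ldots,X_{n+i}$ equal $x$. Each $i'<i$ with $I_{i'}=1$ supplies one such observation. Hence $\sum_iI_i\le(nc_x+1)I_{D_n}$. Since $c_x\ge p_x\ge1/n$, stationarity gives

$$P\{X_{n+1}=x,\ \hat d_n(x)<1\}\le EI_0\le\frac{nc_x+1}{m}\,\pi_n\le16c_x\pi_n.$$

By (4.2), these values of $x$ together contribute at most $16\pi_n\sum_x\tau_G(x)f_G(x)=16\pi_nE\Theta$. This proves (1).

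*Parts (2) and (3).* By (S) and (2.1), every test satisfies

$$\rho(d_n)=\theta_0\sum_xp_x\rho_x(d_n),\qquad\rho_x(d_n)=E[W_{n+1}(x)\{d_G(x)-d_n(x)\}]. \tag{4.6}$$

Let $v<x$ be active. By (S) and the monotonicity of (2.1), the difference $W_j(x)-W_j(v)$ has nonnegative conditional mean given $X_1,\ldots,X_{j-1}$. It lies in $[-B_x/2,B_x/2]$. The martingale form of Hoeffding's (1963) inequality gives, for $k\in\mathcal K_n$,

$$P\{\bar W_k(x)<\bar W_k(v)-1\}\le\exp(-2k/B_x^2)\le\exp(-n^{3/5}/4).$$

Let $\Gamma_n$ be the union of these events over $v,x,k$. There are at most $n^{1/5}$ active values, so

$$P(\Gamma_n)\le\varepsilon_n:=n^2\exp(-n^{3/5}/4).$$

Suppose that $\Gamma_n$ does not occur, that $x$ is active, and that $A_y$ occurs for some $y\le x$. By (4.4), $\bar W_k(x)\ge0$ for all $k\in\mathcal K_n$. Thus $R_n(x)\ge7/8$ and $T_n(x)=1$.

This has two consequences. First, $\hat d_n(x)=T_n(x)$ outside $\Gamma_n$ for every active $x$. Second, by (ii) and (iii), $P\{R_n(x)<7/8\}\le\pi_n+\varepsilon_n$ for every active $x$ with $M(x)>0$. Lemma 4.2 and (i) now give, for active $x$,

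$$\rho_x(\hat d_n)\le n^{1/5}\varepsilon_n+n^{-1/2}\times\begin{cases}48(\pi_n+\varepsilon_n)&\text{if }M(x)>0,\\4B_{z_0}^2\pi_n&\text{if }M(x)<0,\\4B_{z_0}^2&\text{if }M(x)=0.\end{cases} \tag{4.7}$$

For the other values of $x$, $\rho_x(\hat d_n)=0$. Moreover, (4.5) gives $\rho_x(\hat d_n)\le n^{1/5}\pi_n$ when $x$ is not a tie. For all such $x$, with $C$ independent of $x$, we therefore have

$$\rho_x(\hat d_n)\le C\min\{n^{-1/2}\pi_n+e^{-\sqrt n},\ n^{1/5}\pi_n\}. \tag{4.8}$$

Since $\sum_xp_x=1$, parts (2) and (3) follow from (4.6)–(4.8). □

**Proof of Theorem 3.2** *(Ergodic and mixing cases)*

By Theorem 3.1, it is enough to show that $\pi_n$ has the order listed for $\rho^\circ$. Indeed, (1.5) gives $\psi(n)\ge cn^{-\nu}$, so the term $e^{-\sqrt n}$ is negligible in cases (1)–(3). In cases (4) and (5), the factor $n^{1/5}$ is absorbed by decreasing $c$. The arguments for $\pi_n$ are standard, and we may treat each $x\le z$ separately.

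Put $\gamma=\eta/64$ and let $1\le\ell\le\gamma n$. Form $\lfloor2n/\ell\rfloor$ consecutive blocks of length $\ell$ in $\{1,\ldots,2n\}$. Call a block *bad* if the relative frequency of $x$ in it differs from $f_G(x)$ by more than $\eta/2$. Let $s_\ell$ be the probability that a block is bad, and let $K$ be the number of bad blocks.

An interval $I$ consists of whole blocks and at most $2\ell$ other indices. Therefore

$$|I|\,|\hat f_I(x)-f_G(x)|\le\eta|I|/2+(K+2)\ell.$$

A deviation exceeding $\eta$ with $|I|\ge n/8$ thus forces $K\ge2\gamma n/\ell$. At least $\gamma n/\ell$ bad blocks then have indices of the same parity, and any two of these are at distance more than $\ell$.

*Case (1).* The ergodic theorem gives $s_\ell\to0$. Take $\ell=\lfloor\gamma n\rfloor$ and use $P(K\ge2\gamma n/\ell)\le s_\ell/\gamma$.

*Cases (2) and (3).* Put $u=\psi(\ell)^{1/(\nu+1)}$. Splitting the sum at $k=u\ell$ and using (1.5), we find that the variance of a block frequency is at most

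$$\frac1\ell+\frac2\ell\sum_{k<\ell}\alpha(k)\le\frac1\ell+2u+2(2/u)^\nu\psi(\ell)=O(u). \tag{4.9}$$

Hence $s_\ell=O(u)$. Take $r=\lceil\nu+1\rceil$ and $\ell=\lfloor\gamma n/r\rfloor$. The number of blocks is then bounded, and a deviation requires $r$ bad blocks of the same parity. Any $r$ specified blocks of the same parity are all bad with probability at most

$$s_\ell^r+r\alpha(\ell)=O(\psi(\ell))=O(\psi(n)).$$

*Case (4).* Since $\alpha(k)\le1/4$, we have $\alpha(k)\le e^{-2c'k}$ for some $c'>0$. Under this condition, Corollary 12 of Merlevède, Peligrad and Rio (2009) shows that a sum $S_N$ of $N$ consecutive centered variables bounded by 1 satisfies

$$P(|S_N|\ge y)\le2\exp\{-y^2/(CN\log N+Cy)\},\qquad N\ge2\max(c',2),$$

where $C$ depends only on $c'$. Apply this with $N=|I|$ and $y=\eta N$, and sum over the at most $4n^2$ intervals.

*Case (5).* Any $r$ specified blocks of the same parity are all bad with probability at most $(s_\ell+\varphi(\ell))^r$. Fix $\ell$ so that $(s_\ell+\varphi(\ell))^\gamma\le1/8$. A union bound over sets of blocks gives the bound $2^{2n/\ell}8^{-n/\ell}=2^{-n/\ell}$. □

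**Proof of Theorem 3.3** *(The case of a tie)*

At a tie, either every rule has zero regret, or some pattern in the past can be used to make the regret negative. We modify the test so that it uses such a pattern when there is one.

Let $g_1,g_2,\ldots$ list all functions of the past of the form $I\{\text{the last }r\text{ observations spell the word }w\}$, together with their complements. Put $N=\lfloor n/2\rfloor$. Let $g_{i,t}$ be the value of $g_i$ at time $t\ge N$, taken to be zero if its word is longer than $N$.

If $x$ is not active for sample size $N$, set $\tilde d_n(x)=1$. Otherwise, for $t\ge N$, compute two quantities from $X_{t-N+1},\ldots,X_t$. The first is $\delta_t=\hat d_N(x)$. The second is the indicator $\chi_t$ of the event that $|\bar W_N(x)|\le1/\log N$ and that no $A_y$ with $y\le x$ occurs. Define

$$Z^i_{t+1}=W_{t+1}(x)\chi_t(\delta_t-g_{i,t}),\qquad T^i=T\big((Z^i_{n-N+1},\ldots,Z^i_n);B_x\big),$$

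$$\tilde d_n(x)=\delta_n+\chi_n\sum_{i\ge1}2^{-i}(1-T^i)(g_{i,n}-\delta_n).$$

Here (2.2) is used with sample size $N$. The value $\tilde d_n(x)$ is a convex combination of numbers in $[0,1]$. Each sequence $Z^i$ is stationary and bounded by $B_x$, and

$$\rho_x(\tilde d_n)=\rho_x(\hat d_N)+\sum_i2^{-i}E[Z^i_{n+1}(1-T^i)]. \tag{4.10}$$

As before, we may assume that $G$ is not concentrated at $\theta_0$.

Suppose first that $x$ is not a tie. Let $N$ be large, and suppose that $D_N$, computed from the last $2N$ observations, does not occur. By (4.3), $\chi_t=0$ for $n-N\le t\le n$. The required size of $N$ does not depend on $x$. Each $T^i$ is then computed from a sequence of zeros. By Lemma 4.2(a) and (b), the sum in (4.10) is at most $48N^{-1/2}\pi_N$. In view of (4.8), the total contribution of these $x$ to (4.6) has the required order.

It remains to show that $\rho_x(\tilde d_n)\le0$ for large $n$ when $x$ is the tie. Write $W_t=W_t(x)$. Then $EW_t=0$ and $d_G(x)=0$.

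We first check that $P(\chi_n=1)\to1$. By (i), the events $A_y$ with $y\le x$ have probability tending to zero. It therefore suffices to show that $E\bar W_N^2=O(N^{-c})$ for some $c>0$. In cases (3) and (4) this follows from (4.9).

In case (5), let $v(N)=\|W_1+\cdots+W_N\|_2$. By Ibragimov's (1962) inequality, correlations across a gap $r$ are at most $2\varphi(r)^{1/2}$. Fixing $r$ with $\varphi(r)\le1/16$ gives $v(2N)\le\sqrt3\,v(N)+2rB_x$. Hence $v(2^j)=O(3^{j/2})$, and subadditivity yields $v(N)=O(N^{4/5})$, as required.

If $E[W_{r+1}I\{(X_1,\ldots,X_r)=w\}]=0$ for every word $w$ of every length $r$, then $\rho_x=0$ for every test. Otherwise, since $EW_t=0$ and complements are included in the list, there are $i$ and $\mu>0$ with $E[W_{n+1}g_{i,n}]=\mu$ for all large $n$. For this $i$, Lemma 4.2(c) gives

$$E[Z^i_{n+1}(1-T^i)]\le EZ^i_{n+1}+o(1)=-\rho_x(\hat d_N)-\mu+o(1).$$

Every other expectation in (4.10) is at most $48N^{-1/2}$. Using (4.7), we obtain

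$$\rho_x(\tilde d_n)\le(1-2^{-i})\rho_x(\hat d_N)-2^{-i}\mu+o(1)\le-2^{-i}\mu+o(1).$$

This is negative for large $n$. □

**Proof of Theorem 3.4** *(Lower bounds)*

*The priors.* Fix $0<\theta_-<\theta_0<\theta_+<Q$. Let $G^w$ put mass $w$ at $\theta_+$ and mass $1-w$ at $\theta_-$, and set

$$\Delta_x(w)=\int(\theta-\theta_0)f(x|\theta)\,dG^w(\theta).$$

Then $\Delta_0(w)=\kappa(w-w_0)$ for some $\kappa>0$ and $w_0\in(0,1)$. By (2.1), $\Delta_1(w_0)>0$. Choose $0<\delta<\min(w_0,1-w_0)$ so that $\delta^2\le w_0(1-w_0)/8$ and $\Delta_1(w)>0$ for $|w-w_0|\le\delta$. By (2.1) again, $\Delta_x(w)>0$ for all such $w$ and all $x\ge1$.

Let $G_\pm=G^{w_0\pm\delta/2}$. These priors satisfy (b) and (c) and have no tie. Their Bayes tests equal 1 for $x\ge1$, while $d_{G_+}(0)=1$ and $d_{G_-}(0)=0$.

Given a stationary sequence $u_t\in[-1,1]$ with mean $\pm1/2$, draw the pairs independently, with $\Theta_t\sim G^{w_0+\delta u_t}$ and $X_t\sim f(\cdot|\Theta_t)$. The resulting process satisfies (S) and has prior $G_\pm$. Its α-coefficients do not exceed those of $\{u_t\}$, because the covariance of $[0,1]$-valued functions of the past and of the future is bounded by α. The terms with $x\ge1$ in either regret are nonnegative, so

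$$\rho(d_n)\ge\kappa\delta\,E[u_{n+1}\{d_G(0)-d_n(0)\}],\qquad\rho^\circ(d_n)\ge c\,E|d_G(0)-d_n(0)|. \tag{4.11}$$

*The processes.* Let $q_1,q_2,\ldots\ge0$ satisfy $\sum_jq_j\le1/4$. Take independent stationary Markov chains $\{\xi^j_t\}$ on $\{0,1\}$. At each step, chain $j$ is redrawn from the Bernoulli$(q_j)$ law with probability $2^{-j}$, and otherwise keeps its value.

By the Markov property, the joint law of its past and future at distance $k$ is within total variation $2q_j(1-2^{-j})^k$ of the product law. These distances are subadditive over independent components. The whole family of chains therefore satisfies

$$\alpha(k)\le2\sum_jq_j\exp(-k2^{-j}). \tag{4.12}$$

Let $J_t$ be the largest $j$ with $\xi_t^j=1$, or zero if there is none. It is almost surely finite. Put $v_j=2^{-j/2}$ for $j\ge1$, and choose $v_0$ so that $Ev_{J_t}=1/2$. Since $P(J_t=0)\ge3/4$, we have $v_0\in[1/4,2/3]$. Let $P_\pm$ be the processes obtained from $u_t=\pm v_{J_t}$.

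*A two-point bound.* Given $n$, define $j=j(n)$ by $n<2^j\le2n$. Let $V$ be the event that $\xi^j_1=\cdots=\xi^j_{n+1}=1$ and $\xi^i_{n+1}=0$ for all $i>j$. Then

$$P(V)\ge\tfrac34q_j(1-2^{-j})^n\ge q_j/4.$$

On $V$, we have $v_{J_t}\le n^{-1/2}$ for $t\le n$, and $v_{J_{n+1}}\ge(2n)^{-1/2}$.

Condition on a realization of the chains in $V$. Under either $P_+$ or $P_-$, the Kullback–Leibler divergence of the law of $(\Theta_1,\ldots,\Theta_n)$ from $(G^{w_0})^{\otimes n}$ is at most

$$\sum_{t\le n}\frac{\delta^2v_{J_t}^2}{w_0(1-w_0)}\le\frac18.$$

By Pinsker's inequality and the triangle inequality, the two conditional laws of $(X_1,\ldots,X_n)$ are within total variation $1/2$. Thus the conditional means of $1-d_n(0)$ under $P_+$ and of $d_n(0)$ under $P_-$ sum to at least $1/2$. The integrands in (4.11) are nonnegative under both processes, so we may restrict them to $V$. This gives, for every test,

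$$\rho_+(d_n)+\rho_-(d_n)\ge c\,n^{-1/2}q_{j(n)},\qquad\rho^\circ_+(d_n)+\rho^\circ_-(d_n)\ge c\,q_{j(n)}, \tag{4.13}$$

where the subscripts refer to $P_\pm$.

*Part (1).* Take $q_j=c_0\psi(2^j)$ for $j=j(n)$, and let all other $q_i$ be zero. For small $c_0$, independent of $n$, the bound (4.12) is at most $\psi(k)$. This follows from monotonicity when $k\le2^j$, and from (1.5) when $k>2^j$. Since $\psi(2^j)\ge2^{-\nu}\psi(n)$, (4.13) proves both bounds.

When $\psi(k)=a_0k^{-b}$, take instead $q_j=c_02^{-jb}$ for all $j$. We have $\sum_j2^{-jb}\exp(-k2^{-j})=O(k^{-b})$. For small $c_0$, the same two processes therefore belong to $\mathcal P(\psi)$ and serve for every $n$.

*Part (2).* Keep the observations of $P_\pm$, but redraw the $\Theta_t$ independently from the posterior laws given $X_t$ under $G_\pm$. The law of each pair is unchanged, and the α-coefficients do not increase. Now $E[\Theta_{n+1}|X_1,\ldots,X_{n+1}]=\tau_G(X_{n+1})$, so $\rho=\rho^\circ$. The second bound of part (1) applies.

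*Part (3).* Choose $n_1<n_2<\cdots$ with distinct $j(n_i)$ and $\sum_i\epsilon_{n_i}^{1/2}\le1/4$. Set $q_{j(n_i)}=\epsilon_{n_i}^{1/2}$, and let the other $q_j$ be zero. By (4.12), both processes are α-mixing. By (4.13), one of them has $\rho(d_{n_i})\ge c(\epsilon_{n_i}/n_i)^{1/2}$ for infinitely many $i$.

*Part (4).* Use a single chain $\xi_t$, redrawn with probability $10/n$ from the Bernoulli$(q)$ law, where $q=c_0\psi(n)\le1/4$. Put $u_t=(1-2\xi_t)/(2-4q)$. The prior is $G_+$, and, as in part (1), the process belongs to $\mathcal P(\psi)$ for small $c_0$.

Recall that $d_n^*(0)=I\{\bar W_n(0)>0\}$. Given the chain, $\bar W_n(0)$ is an average of independent bounded variables. Its conditional mean is $1-2\bar\xi_n$ times a positive factor bounded away from zero. Hoeffding's inequality gives

$$E[(1-2\xi_{n+1})(1-d_n^*(0))]\ge P(\bar\xi_n\ge0.55,\ \xi_{n+1}=0)-P(\bar\xi_n\ge0.45,\ \xi_{n+1}=1)-2e^{-cn}. \tag{4.14}$$

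The redraws cut $\{1,\ldots,n+1\}$ into segments with independent Bernoulli$(q)$ values. For large $n$, at most one segment has length at least $0.55n$. Summing over the redraw that ends it, we find that the probability that such a segment exists and is not the last tends to $4.5e^{-5.5}$. So the first probability in (4.14) is at least $q(4.5e^{-5.5}+o(1))$.

The number of segments has bounded second moment, so two or more of them have value 1 with probability $O(q^2)$. The last segment has length at least $0.45n$ with probability tending to $e^{-4.5}$. So the second probability in (4.14) is at most $q(e^{-4.5}+o(1))$.

Finally, $e^{-cn}=o(q)$ by (1.5). The right side of (4.14) is therefore at least $q\{e^{-5.5}(4.5-e)+o(1)\}$. By (4.11), $\rho(d_n^*)\ge c\,\psi(n)$ for large $n$. □
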